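# Truthful Contingent Contracts for Display Advertising with Online Supply and Known Substitution Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Display impressions must be allocated as they arrive, while their value to an advertiser depends on everything else she receives. We study $N$ buyers, each with a private concave valuation for a weighted count of impressions. The seller knows the weights, impressions are divisible, and bills are settled at the end. We give a randomized online mechanism in which truthful reporting is a dominant strategy, even for a buyer who knows the future supply and the seller's random choices. On every fixed supply sequence, its expected surplus is within a factor $O((\log^*N)^2)$ of the optimum in hindsight, where $\log^*$ is the iterated logarithm. It needs no prior, and the factor does not depend on the horizon, the number of categories, or the range of values. If valuations are independent and the seller has $O((\log^*N)^3)$ samples of each, the factor is a constant. Known weights are essential. If the weights on $M$ categories are private, even within $[1,1+\eta]$ for some $0<\eta\le1$, no truthful online mechanism guarantees more than a fraction $1/N+O(\log M/(\eta M))$ of the optimum.

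**Keywords:** display advertising, contingent contracts, online supply, incentive compatibility

## 1 Introduction

A seller of display advertising knows neither which impressions will arrive nor what they are worth to buyers. Rui, Liu, and Whinston (2012) address both problems with contingent contracts, under which buyers report preferences once and deliveries depend on the realized supply. In their model a buyer's value is a concave function of a weighted sum of impressions. They compute the efficient allocation for a given supply, support it with VCG payments, and propose a dispatcher that approaches it in real time.

The last two steps do not fit together. VCG payments require the exact optimum for the final supply, and with several categories no online rule can always deliver it. An approximate rule, in turn, may admit no truthful payments at all (Example 1). The contingent contract approach therefore leaves a basic question open: how much surplus can a contract achieve if it must be both truthful and deliverable online?

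Splitting all impressions equally is truthful and achieves a fraction $1/N$ of the optimum. To our knowledge, no better guarantee independent of the number of categories was available for this model. Our results are as follows.

- **Known weights, no prior.** Suppose the seller knows the weights, as when they are click-through rates, and the entire valuation curve is private. A randomized truthful mechanism loses only a factor $O((\log^*N)^2)$. This is our main result (Theorem 1).
- **Known weights, few samples.** With independent valuations and $O((\log^*N)^3)$ samples of each, the same construction loses a constant factor (Theorem 2).
- **Private weights.** With any fixed amount of private uncertainty about the weights, the best truthful guarantee tends to $1/N$ as the number of categories grows (Proposition 3).

The positive results assume divisible impressions, quasilinear utility, final settlement of bills, and a supply that does not react to the mechanism. The constants are large, so the improvement over equal splitting is asymptotic in $N$.

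Two ideas drive the mechanism. The first is a contract that bills a buyer for the cheapest way of assembling her quantity in hindsight, yet can be delivered without foresight. The second is a way to learn prices. If a price estimate is too high in aggregate by a factor $W$, a small side market produces an estimate that is too high by a factor of roughly $\log W$. The side market also serves real buyers. This keeps their remaining demand low enough for the new estimate to be valid.

Section 2 reviews related work and Section 3 sets up the model. Section 4 constructs the contract for one buyer, and Section 5 builds the mechanism from it. Section 6 treats private weights, and Section 7 concludes. Proofs are in Appendix A.

## 2 Related Literature

**Online Ad Allocation.** Without incentive constraints, the best guarantee is $1-1/e$. Mehta et al. (2007) attain it for budgeted advertisers with small bids, Devanur and Jain (2012) for the valuations studied here, and Patton (2025) for general concave objectives with diminishing returns. These algorithms take valuations as given.

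**Auctions with Online Supply.** Babaioff, Blumrosen, and Roth (2010) show that, with identical indivisible items and immediate payments, truthful mechanisms lose a factor $\Omega(\log\log N)$. Allowing final settlement gives the weak online supply model of Goel, Mirrokni, and Paes Leme (2013), which we adopt. They note that VCG can be run online for identical items with capacities, and for linear values in polymatroid environments.

The closest positive result is due to Feldman et al. (2022). With heterogeneous items, public desired sets, and deferred payments, they obtain $1-1/e$ for buyers who want one item and have one private number. Their guarantee is better than ours in that setting, but it rests on single-parameter monotonicity, which does not suffice for a private curve. Deng, Panigrahi, and Zhang (2021) allow submodular valuations. They obtain a ratio logarithmic in the number of items without a prior, and a constant with one, for myopic buyers. On the negative side, Devanur, Sivan, and Syrgkanis (2018) rule out any finite deterministic ratio for unit-demand buyers with private item values.

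**Learning Posted Prices.** Pricing from a random sample of bidders is used by Dobzinski, Nisan, and Schapira (2006). Assadi and Singla (2019) refine prices with successive fresh groups and obtain ratios polynomial in $\log\log$ of the number of items, for offline supply. Our side markets adapt the rising prices of Bartal, Gonen, and Nisan (2003) and Krysta and Vöcking (2012). We use the maximum of samples as a threshold, as do Rubinstein, Wang, and Weinberg (2020), and we control each item's probability of sale, as do Dütting et al. (2024). The independent-copy argument for Theorem 2 comes from Feldman, Gravin, and Lucier (2015). What we add is the contract of Section 4 and the device of serving buyers in all learning rounds at once, with a separate account for each round.

## 3 Model Setup

There are $N\ge2$ buyers. Supply arrives as a finite sequence of divisible *lots*. On arrival, lot $\ell$ reveals its size $w_\ell$ and a coefficient $\alpha_{i\ell}\ge0$ for each buyer $i$. The seller irrevocably chooses quantities $x_{i\ell}\ge0$ with $\sum_i x_{i\ell}\le w_\ell$, without knowing whether another lot will come. Buyer $i$'s utility is

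$$Q_i\Big(\sum_\ell \alpha_{i\ell}x_{i\ell}\Big)-p_i,\tag{1}$$

where $p_i$ is her payment. We call the argument of $Q_i$ her number of *units*.

The valuation function $Q_i$ is private. It is concave and nondecreasing, with $Q_i(0)=0$ and finite slope at zero. We write $Q_i'$ for its right derivative. This is the utility function of Rui et al. (2012), normalized and without the requirements of smoothness and strict concavity.

Buyers report their valuation functions before supply arrives. The allocation of a lot may depend on the reports, the lots seen so far, and the seller's random choices. Payments may depend on the whole sequence.

**Definition 1.** A mechanism is *universally truthful* if truthful reporting maximizes each buyer's utility for every supply sequence, all reports of the others, and every outcome of the seller's random choices. It is *truthful in expectation* if this holds after averaging over those choices.

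Fix a supply sequence. Let OPT be the largest social surplus $\sum_iQ_i$ attainable in hindsight, and let ALG be the expected surplus of the mechanism.

It is convenient to lay the lots end to end on an interval $[0,T]$, so that each coefficient becomes a step function $\alpha_i(t)$. Integrals without limits are over $[0,T]$.

## 4 Contingent Contract for a Single Buyer

In this section we drop the buyer's index. An *offer* is a pair $(s,\pi)$ of bounded, nonnegative, measurable functions. It makes a share $s(t)$ of the supply at time $t$ available at price $\pi(t)$ per impression.

We quote prices per unit on the grid $\mathbb B=\{2^k:k\in\mathbb Z\}$. Demand at level $\beta\in\mathbb B$ is

$$d(\beta)=\sup\{u\ge0:Q'(u)\ge\beta\}\in[0,\infty],$$

with $\sup\emptyset=0$. Given a finite list of offers, define the buyer's *supply curve*, *holding*, and *bid* by

$$S(\beta,t)=\sum_{(s,\pi)}\int_0^t\alpha\,s\,\mathbf 1[\beta\alpha>\pi],\tag{2}$$

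$$y(t)=\sup_{\beta\in\mathbb B}\min\{S(\beta,t),d(\beta)\},\tag{3}$$

$$b(t)=\alpha(t)\max\{\beta\in\mathbb B:S(\beta,t)<d(\beta)\}.\tag{4}$$

The set in (4) is bounded above because $Q'(0)$ is finite. If it is empty, the bid is zero.

The contract delivers just enough impressions to keep her at $y(t)$ units. At the end it charges $C(y(T))$, where

$$C(y)=\int_0^y\inf\{\beta\in\mathbb B:S(\beta,T)>u\}\,du,\qquad 0\le y\le\sup_\beta S(\beta,T).\tag{5}$$

The tariff $C$ is finite and nonnegative, and it depends only on the offers.

**Proposition 1.** *The contract has the following properties.*

*(a) The holding $y(T)$ maximizes $Q(y)-C(y)$.*

*(b) For $t\le t'$,*

$$0\le y(t')-y(t)\le\sum_{(s,\pi)}\int_t^{t'}\alpha\,s\,\mathbf 1[b>\pi].$$

*(c) Adding offers to the list weakly raises $y(t)$ and weakly lowers $b(t)$.*

*(d) If the list consists of one offer, then $\int s\,b\,\mathbf 1[b>\pi]\le2Q(y(T))$.*

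*(e) If $(s,\pi)$ is on the list and $z$ is measurable with $0\le z\le s$, then*

$$Q(y(T))\ge Q\Big(\int\alpha z\Big)-2\int\pi z.$$

Part (a) provides the incentives. Part (b) says that the contract can be delivered online, using an offer only when the bid exceeds its price.

**Example 1.** Let $\alpha=1$. One impression is offered at price $3$ and then another at price $1/2$. Their grid prices are $4$ and $1$. Consider two types, whose marginal values for a first and a second unit are $(5,2)$ and $(3,3)$.

A greedy rule gives two units to the first type and one to the second. No payments make this truthful: the first type requires the second unit to cost at most $2$, and the second type requires it to cost at least $3$.

Under our contract the first type receives the first impression and owes $4$. When the second impression arrives she receives nothing more, and her bill falls to $1$. The second type receives only the second impression and also pays $1$.

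## 5 Truthful Allocation among Multiple Buyers

By Proposition 1, it suffices to construct offers that can be honored jointly and that do not depend on the recipient's report. We serve buyers in a fixed order and learn prices from buyers who are not served.

### 5.1 A Motivating Example

**Example 2.** Two impressions arrive in sequence. Buyers 1 and 2 each want one unit, worth $1$, and accept either impression. Buyer 3 accepts only the second and values it at $100$.

If we simulate buyer 1 or buyer 2 alone at negligible prices, she is satisfied by the first impression and makes no bid on the second. This suggests a negligible price for the second impression. When all three are served at these prices, however, buyer 2 misses the first impression and takes the second ahead of buyer 3.

A bid thus depends on the buyer's history, and a sample predicts real bids only if real buyers have been treated at least as well as simulated ones. We ensure this by running each simulated market for the real buyers as well.

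### 5.2 Lanes

**Definition 2.** A *lane* has $n$ slots, each a share $s>0$ of the supply, and a floor price $f(t)\ge0$. To run it on a group of buyers, start the price at $f$ and visit the members in increasing order of index.

- Buyer $i$ is offered the share $s$ at the current price $\pi_i(t)$ at those times $t$ when a slot is free. At other times her share is zero.
- Let $b_i$ be her bid (4) against this offer alone. At each $t$ with a free slot and $b_i(t)>\pi_i(t)$, she reserves one slot, and the price at $t$ becomes $2b_i(t)$.

The price $\bar\pi(t)$ after all members have been visited is the *closing price*.

Slots and prices are maintained separately for each $t$. Different times are linked only through the buyers' supply curves.

**Lemma 1.** *(a) The price immediately after buyer $i$'s turn is at least $\min\{b_i(t),2^nf(t)\}$. If the group has at most $n$ members, it is at least $b_i(t)$.*

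*(b) If $y_i$ is buyer $i$'s final holding against her lane offer alone, then*

$$\int(\bar\pi-f)\le\frac4s\sum_iQ_i(y_i).$$

For a lane of given total size, $1/s$ is proportional to $n$. The lane therefore covers a price range of $2^n$, while its closing prices overstate surplus by a factor only linear in $n$. This gap is the source of the iterated logarithm.

### 5.3 The Mechanism

Let $\tau_0=1$ and $\tau_{k+1}=2^{\tau_k}$, and let $R=\log^*N$ be the least $k$ with $\tau_k\ge N$. We use lanes $k=1,\dots,R$, where lane $k$ has $n_k$ slots of share $s_k$:

$$n_{k+1}=2^{n_k/2},\qquad s_k=\frac{2^{-k-1}}{n_k}.\tag{6}$$

The lanes together use less than half of the supply. Another half forms a single *main slot*.

The mechanism has one *served group* and, for each lane $k$, a collection of $K_k$ *panels* used only in simulations. We consider two designs.

- **Prior-free design.** Take $K_k=2R$ and $n_1=20R$. There are $G=2R^2+1$ groups in all. Each buyer is assigned independently: to any given group with probability $1/(2G)$, and to no group with probability $1/2$.
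- **Sample design.** Take $K_k=4k^2$ and $n_1=20$. Valuations are independent across buyers, and all buyers are served. Each panel is an independent sample of the whole valuation profile, so at most $4R^3$ samples per buyer are needed.

Both designs satisfy

$$n_R\ge N,\qquad n_k>2^{k+3}K_k\quad(2\le k\le R),\qquad\sum_{k=1}^R\frac1{K_k+1}\le\frac12,\tag{7}$$

as we check in Appendix A.

---

**Algorithm 1** Truthful Online Allocation

On the arrival of each lot, extend the following functions over its time interval.

1. For $k=R,R-1,\dots,1$:

   (a) Set the floor of lane $k$ to $f_k=0$ if $k=R$, and to $f_k=2^{-n_k}a_{k+1}$ otherwise.

   (b) Simulate lane $k$ separately on each of its $K_k$ panels. Let $a_k(t)$ be the largest of their closing prices.

   (c) Run lane $k$ on the served group.

2. Visit the served buyers in increasing order of index.

   (a) Offer buyer $i$ the share $1/2$ at price $a_1(t)$ at those times when the main slot is free.

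   (b) Let $\hat y_i$ and $\hat b_i$ be her holding and bid against the combined list of her $R$ lane offers and this offer.

   (c) She reserves the main slot at each $t$ when it is free and $\hat b_i(t)>a_1(t)$.

3. Give each served buyer just enough of the lot to bring her to $\hat y_i$ units at the end of the interval.

When supply ends, bill each served buyer by (5) for her combined list. Other buyers receive nothing and pay nothing.

---

Reservations in a lane are computed from that lane's offer alone, so the real run follows exactly the same rule as the simulated runs. Deliveries are computed from the combined list, and some reserved supply may go unused.

**Proposition 2.** *Algorithm 1 is feasible, online, and universally truthful. Payments are nonnegative, and a truthful buyer always has nonnegative utility.*

### 5.4 Social Surplus

The price $a_1$ should be low enough that valuable purchases are made, and high enough that the main slot is often still free. The next lemma gives both properties. In the sample design, expectations include the draw of valuations and samples, and we assume $\mathbb E[\mathrm{OPT}]<\infty$.

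**Lemma 2.** *In either design:*

*(a) $\mathbb E\int a_1\le(1+16K_1n_1)\,\mathrm{ALG}$.*

*(b) For each buyer $i$ and time $t$, conditional on $i$ being served, the main slot at $t$ is free on her turn with probability at least $1/2$.*

**Theorem 1.** *In the model of Section 3, Algorithm 1 with the prior-free design is universally truthful. For every valuation profile and every fixed supply sequence,*

$$\mathrm{OPT}\le5152\,(\log^*N)^2\,\mathrm{ALG}.$$

**Theorem 2.** *In the model of Section 3, suppose that valuations are independent across buyers and that the seller has $4(\log^*N)^3$ independent samples of each. Algorithm 1 with the sample design is truthful for every realization of the samples. For every fixed supply sequence with $\mathbb E[\mathrm{OPT}]<\infty$,*

$$\mathbb E[\mathrm{OPT}]\le5128\,\mathrm{ALG}.$$

The mechanism never uses the horizon, so both theorems apply to every prefix of the supply sequence. They also apply to random supply with arbitrary correlation across lots, provided it is independent of the valuations, the samples, and the seller's random choices.

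## 6 Private Coefficients

We now ask whether the seller could elicit the coefficients as well. Suppose there are $M$ categories and the seller observes only the category and size of each lot. A buyer's type consists of her valuation function and one coefficient per category, all private.

**Proposition 3.** *Let $M\ge2$ and $0<\eta\le1$. Suppose a buyer may have any valuation function from Section 3 and any coefficient vector in $[1,1+\eta]^M$. If an online mechanism with finite expected payments is truthful in expectation and always satisfies $\mathrm{ALG}\ge\rho\,\mathrm{OPT}$, then*

$$\rho\le\frac1N+\frac{3\lceil\log_{1+\eta/2}M\rceil+5}{M}.$$

Equal splitting attains $\rho=1/N$ by concavity, so it is asymptotically optimal as $M$ grows. The proposition concerns exact truthfulness and does not say that the gains from misreporting are large.

## 7 Summary and Future Research

We have shown that contingent contracts can be truthful and deliverable online at an almost constant loss in surplus, provided the seller knows how each buyer substitutes across categories. The rest of a buyer's valuation can remain private. When substitution rates are also private and categories are numerous, truthful online mechanisms guarantee essentially no more than equal splitting.

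We have not obtained a constant factor without samples, and we do not know whether one is possible. We have also made no attempt to optimize constants or running time. Deterministic prior-free mechanisms, indivisible impressions, and hard limits on payments remain to be studied.

## Appendix A

### Proof of Proposition 1

*Proof.* The definition of demand gives two facts: $u<d(\beta)$ implies $Q'(u)\ge\beta$, and $u>d(\beta)$ implies $Q'(u)<\beta$. Also, $S(\beta,\cdot)$ is nondecreasing and absolutely continuous, so

$$\min\{S(\beta,t),d(\beta)\}=\sum_{(s,\pi)}\int_0^t\alpha\,s\,\mathbf 1[\beta\alpha>\pi]\,\mathbf 1[S(\beta,\cdot)<d(\beta)].\tag{8}$$

Write $y=y(T)$.

(a) Let $c(u)$ be the integrand in (5). If $u<y$, some $\beta$ has both $S(\beta,T)>u$ and $d(\beta)>u$. Hence $c(u)\le\beta\le Q'(u)$.

If $u>y$, every $\beta$ with $S(\beta,T)>u$ has $d(\beta)\le y<u$, and so $Q'(u)<\beta$. Hence $Q'(u)\le c(u)$. Thus $Q-C$ is nondecreasing up to $y$ and nonincreasing afterwards.

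(b) Whenever both indicators in (8) equal one, $b\ge\beta\alpha>\pi$. The increase of (8) between $t$ and $t'$ therefore lies between zero and the stated bound. That bound does not depend on $\beta$, so it also holds for the supremum in (3).

(c) Adding offers weakly raises $S$. The claim follows from (3) and (4).

(d) Partition the times with $b>\pi$ according to the level $\beta$ that attains the maximum in (4). By (8), level $\beta$ contributes at most

$$\beta\min\{S(\beta,T),d(\beta)\}\le\beta\min\{y,d(\beta)\}.$$

Summing over levels,

$$\int s\,b\,\mathbf 1[b>\pi]\le\int_0^y\sum_{\beta:\,d(\beta)>u}\beta\;du\le\int_0^y2Q'(u)\,du=2Q(y).$$

The second inequality holds because each $\beta$ in the sum is a power of two no larger than $Q'(u)$.

(e) Let $v=Q'(y)$. If $v=0$, then $y$ maximizes $Q$ and the claim holds. Otherwise choose $\beta\in\mathbb B$ with $v/2\le\beta<v$. Right continuity of $Q'$ gives $d(\beta)>y$, so (3) forces $S(\beta,T)\le y$. Splitting time according to whether $\beta\alpha>\pi$, we obtain

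$$\int\alpha z\le y+\frac1\beta\int\pi z.$$

By concavity and monotonicity, $Q(\int\alpha z)\le Q(y)+(v/\beta)\int\pi z$, and $v/\beta\le2$. $\square$

### Proof of Lemma 1

*Proof.* (a) Each reservation at least doubles the price. If no slot is free on $i$'s turn, the price is therefore at least $2^nf(t)$. This case cannot occur in a group of at most $n$ members. If a slot is free, either the price is already at least $b_i(t)$ or she raises it to $2b_i(t)$.

(b) Let $E_i$ be the set of times at which $i$ reserves a slot. The closing price is either the floor or twice the bid of the last buyer to reserve. Hence $\bar\pi-f\le2\sum_ib_i\mathbf 1_{E_i}$. Proposition 1(d) gives $s\int_{E_i}b_i\le2Q_i(y_i)$, and we sum over $i$. $\square$

### Verification of (7)

We have $n_1\ge4\tau_1=8$. If $n_k\ge4\tau_k$, then $n_{k+1}\ge2^{2\tau_k}\ge4\tau_{k+1}$. Thus $n_R\ge N$.

For the second condition at $k=2$, the two designs give $2^{10R}>64R$ and $1024>512$. Each further step multiplies $n_k$ by at least $5$, and $2^{k+3}K_k$ by at most $9/2$.

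The sum in the third condition is $R/(2R+1)$ in the prior-free design. In the sample design it is less than $\sum_k1/(4k^2)<1/2$.

### Proof of Proposition 2

*Proof.* The value at time $t$ of each function in Algorithm 1 depends only on supply up to $t$. The mechanism is therefore online.

For feasibility, apply Proposition 1(b) to a served buyer's combined list. Her delivery from a lot is at most the integral of the offered shares over the times when $\hat b_i$ exceeds their prices. For the main offer, she has reserved the slot at those times. For a lane offer, Proposition 1(c) shows that her bid in that lane is at least $\hat b_i$, so she has again reserved a slot. At every time the total reserved share is at most $\frac12+\sum_kn_ks_k<1$. The deliveries therefore fit within the lot.

For truthfulness, fix the supply, the group assignment or samples, and the other reports. A buyer who is not served has utility zero under every report.

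Now consider a served buyer $i$. The functions $a_k$ and $f_k$ depend only on the panels. By induction on the index, all offers to a served buyer depend only on these functions and on the reports of served buyers with smaller indices. Her tariff $C$ and its domain are thus independent of her own report. Any report gives her some quantity $y$ in that domain at price $C(y)$. By Proposition 1(a), the truthful report gives an optimal one. Her utility is at least $Q_i(0)-C(0)=0$, and $C\ge0$. $\square$

### Proof of Lemma 2

*Proof.* Fix a lane $k$ and condition on the panels of lanes $k+1,\dots,R$. These determine $f_k$. In both designs the following hold under this conditioning.

(i) Each panel of lane $k$ has the same distribution as the served group.

(ii) Conditional also on $i$ being served, the served group and the $K_k$ panels, each restricted to indices below $i$, are exchangeable.

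In the prior-free design, this is because the remaining buyers are assigned independently and are equally likely to join each of these $K_k+1$ groups. In the sample design, the $K_k+1$ profiles are independent and identically distributed.

(a) Let $P_k=\mathbb E\int a_k$. The excess $a_k-f_k$ is at most the sum, over the panels, of the closing price minus $f_k$. By (i), each term has the same expected integral as the corresponding term for the served group. By Proposition 1(c), a served buyer's holding against one lane offer is at most her actual holding. Lemma 1(b) therefore gives

$$P_k\le\mathbb E\int f_k+\frac{4K_k}{s_k}\mathrm{ALG}=\mathbb E\int f_k+2^{k+3}K_kn_k\,\mathrm{ALG}.\tag{9}$$

Put $c_k=1+2^{k+3}K_kn_k$. We show by downward induction that $P_k\le c_k\mathrm{ALG}$. For $k=R$ this follows from $f_R=0$. For $k<R$, (6) and (7) give $c_{k+1}\le n_{k+1}^2=2^{n_k}$. Hence

$$\mathbb E\int f_k=2^{-n_k}P_{k+1}\le\mathrm{ALG},$$

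and (9) completes the step. The case $k=1$ is the claim.

(b) Fix $t$ and omit it from the notation. Let $\pi_i^k$ be the price on $i$'s turn in the real run of lane $k$.

Suppose a served buyer $j<i$ reserves the main slot, so that $\hat b_j>a_1$. With the convention $a_{R+1}=\infty$, there is a $k$ such that

$$a_k<\hat b_j\le a_{k+1}.$$

Her bid in lane $k$ is at least $\hat b_j$, by Proposition 1(c). If $k<R$, then $2^{n_k}f_k=a_{k+1}\ge\hat b_j$. If $k=R$, the group has at most $n_R$ members. In both cases Lemma 1(a) shows that the price in lane $k$ after her turn is at least $\hat b_j$. Prices never fall from one turn to the next, so $\pi_i^k>a_k$.

It remains to bound the probability of this last event for each $k$. Consider the price in lane $k$ after all members with indices below $i$ have been visited, in the real run and in the $K_k$ simulated runs. By (ii), these $K_k+1$ numbers are exchangeable. The real one is $\pi_i^k$, and each simulated one is at most $a_k$. So $\pi_i^k>a_k$ requires the real number to be the unique largest, which has probability at most $1/(K_k+1)$. A union bound over $k$ and (7) finish the proof. $\square$

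### Proof of Theorem 1

*Proof.* Truthfulness is Proposition 2. Let $o_i(t)$ be buyer $i$'s share in a fixed optimal allocation, so that $\sum_io_i\le1$, and put $y_i^*=\int\alpha_io_i$.

For a served buyer $i$, let $z_i(t)=o_i(t)/2$ if the main slot at $t$ is free on her turn, and $z_i(t)=0$ otherwise. Proposition 1(e), applied to the main offer, gives

$$Q_i(\hat y_i(T))\ge Q_i\Big(\int\alpha_iz_i\Big)-\int o_ia_1.\tag{10}$$

The quantity $\int\alpha_iz_i$ lies in $[0,y_i^*]$. By Lemma 2(b), its expectation given that $i$ is served is at least $y_i^*/4$. Concavity gives $Q_i(\lambda y_i^*)\ge\lambda Q_i(y_i^*)$ for $0\le\lambda\le1$, so

$$\mathbb E\Big[Q_i\Big(\int\alpha_iz_i\Big)\,\Big|\,i\text{ served}\Big]\ge\frac14Q_i(y_i^*).\tag{11}$$

The price $a_1$ depends only on the panels. It therefore has the same conditional distribution whether $i$ is served or belongs to no group. The latter event has probability $1/2$, so

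$$\mathbb E[a_1(t)\mid i\text{ served}]\le2\,\mathbb E[a_1(t)].$$

Each buyer is served with probability $1/(2G)$. Taking conditional expectations in (10) and summing over buyers gives

$$2G\cdot\mathrm{ALG}\ge\frac14\mathrm{OPT}-2\,\mathbb E\int a_1.$$

By Lemma 2(a), $\mathbb E\int a_1\le(1+640R^2)\mathrm{ALG}$. Thus

$$\mathrm{OPT}\le\big(8G+8+5120R^2\big)\mathrm{ALG}\le5152R^2\,\mathrm{ALG}.\qquad\square$$

### Proof of Theorem 2

*Proof.* Truthfulness is again Proposition 2. For the analysis, draw one more independent profile $\tilde Q$. Let $o_i$ be $i$'s share in an optimal allocation for $(Q_i,\tilde Q_{-i})$, chosen by one fixed measurable rule. Define $y_i^*$ and $z_i$ as in the previous proof.

Each profile $(Q_i,\tilde Q_{-i})$ is distributed as the true profile. Hence

$$\sum_i\mathbb E[o_i(t)]\le1,\qquad\sum_i\mathbb E[Q_i(y_i^*)]=\mathbb E[\mathrm{OPT}].$$

The price $a_1$ and the availability of the main slot on $i$'s turn depend only on the samples and on $Q_1,\dots,Q_{i-1}$. They are independent of $(Q_i,\tilde Q)$, so (11) holds conditional on $(Q_i,\tilde Q)$. Taking expectations in (10) and summing gives

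$$\mathrm{ALG}\ge\frac14\mathbb E[\mathrm{OPT}]-\int\sum_i\mathbb E[o_i]\,\mathbb E[a_1]\ge\frac14\mathbb E[\mathrm{OPT}]-\mathbb E\int a_1.$$

By Lemma 2(a), $\mathbb E\int a_1\le1281\,\mathrm{ALG}$. Therefore $\mathbb E[\mathrm{OPT}]\le4\cdot1282\,\mathrm{ALG}=5128\,\mathrm{ALG}$. $\square$

### Proof of Proposition 3

*Proof.* Let lot $m=1,\dots,M$ have category $m$ and size $w_m=M^m$. Put $\sigma_m=w_1+\dots+w_m$ and $\sigma_0=0$. Then $w_m/\sigma_m\ge1/2$ and $\sigma_{m-1}/\sigma_m\le1/M$. Let $X_m\in[0,1]$ denote a buyer's share of lot $m$.

Consider the open convex cone

$$\mathcal K=\{v\in(0,\infty)^M:\max v<(1+\eta)\min v\}.$$

For $v\in\mathcal K$, the *linear type* $v$ has value $Y=\sum_mv_mw_mX_m$. For $\delta,\kappa>0$, the *kinked type* $(v,\kappa)$ has value $Y+\delta\min\{Y/\kappa,1\}$. Both are admissible, with coefficient vector $v/\min v$.

When everyone reports the linear type $\mathbf 1$, some buyer has $\sum_m\mathbb E X_m\le M/N$. Fix this buyer, and keep the others at $\mathbf 1$.

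*Step 1: linear types.* Let $U_m(v)$ be the expected utility of linear type $v$ if supply stops after lot $m$, and let $U_0=0$. By truthfulness, $U_m$ is a maximum over reports of affine functions of $v$, with gradients

$$(w_1\mathbb EX_1,\dots,w_m\mathbb EX_m,0,\dots,0).$$

So $U_m$ is convex and Lipschitz.

Shares of earlier lots do not depend on when supply stops. The gradient of $U_m-U_{m-1}$ therefore vanishes outside coordinate $m$ almost everywhere. Since $\mathcal K$ is open and convex, this difference is a function $F_m(v_m)$ of that coordinate alone. Each $F_m$ is convex because $U_m=\sum_{l\le m}F_l(v_l)$ is.

Let $\phi_m$ be the right derivative of $F_m/w_m$. Any report that is optimal for linear type $v$ when supply stops after lot $m$ yields a subgradient of $U_m$ at $v$. It thus satisfies

$$\phi_m(v_m-)\le\mathbb EX_m\le\phi_m(v_m).\tag{12}$$

*Step 2: kinked types.* Let $W(v,\kappa)$ be the expected utility of a kinked type when all $M$ lots arrive, and put

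$$H(v,\kappa)=\frac{W(v,\kappa)-U_M(v)}{\delta}.$$

Both utilities are maxima over the same set of reports. Hence $0\le H\le1$, and $H$ is nonincreasing in $\kappa$.

Let $\gamma=1+\eta/2$ and fix $\beta>0$. For $m=1,\dots,M+1$, let $v^m$ equal $\beta$ in the coordinates below $m$ and $\gamma\beta$ in the others. For $m\le M$, put $\kappa_m=\gamma\beta\sigma_m$ and $h_m=\delta/(\gamma\sigma_m)$.

Move $v$ from $v^{m+1}$ to $v^m$ by raising its $m$th coordinate $r$ from $\beta$ to $\gamma\beta$. On the first $m$ lots, the kinked type $(v,\kappa_m)$ coincides with the linear type $(1+\delta/\kappa_m)v$, whose $m$th coordinate is at least $r+h_m$. By (12), its expected share of lot $m$ is at least $\phi_m(r+h_m)$ for almost every $r$.

A buyer whose coordinate $r$ rises can keep her previous report. The Lipschitz function $W$ therefore has derivative at least $w_m\phi_m(r+h_m)$ almost everywhere along the segment, while $U_M$ has derivative $w_m\phi_m(r)$. It follows that

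$$
\begin{aligned}
H(v^m,\kappa_m)-H(v^{m+1},\kappa_m)
&\ge\frac{w_m}{\delta}\int_\beta^{\gamma\beta}\big[\phi_m(r+h_m)-\phi_m(r)\big]\,dr\\
&\ge\frac{w_m}{\gamma\sigma_m}\big[\phi_m(\gamma\beta)-\phi_m(\beta+h_m)\big].
\end{aligned}
$$

For $m<M$ we have $H(v^{m+1},\kappa_m)\ge H(v^{m+1},\kappa_{m+1})$, so the left sides sum to at most $1$. Let $\delta\to0$. Right continuity of $\phi_m$ and the bound $w_m/(\gamma\sigma_m)\ge1/3$ give

$$\sum_m\big[\phi_m(\gamma\beta)-\phi_m(\beta)\big]\le3\qquad\text{for every }\beta>0.\tag{13}$$

*Step 3: surplus.* By the choice of buyer and (12), $\sum_m\phi_m(1/\gamma)\le M/N$. Let $n=\lceil\log_\gamma M\rceil$ and $\Lambda=\gamma^n\ge M$. Applying (13) $n+1$ times shows that some $m$ has

$$\phi_m(\Lambda)\le\frac1N+\frac{3(n+1)}M.$$

Give the buyer the linear type $\Lambda\mathbf 1$ and stop the supply after lot $m$. Then $\mathrm{OPT}=\Lambda\sigma_m$. The other buyers together obtain value at most $\sigma_m$, so (12) gives

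$$\mathrm{ALG}\le\sigma_m+\Lambda\sigma_{m-1}+\Lambda w_m\phi_m(\Lambda).$$

Dividing by OPT, we conclude that

$$\rho\le\frac2M+\phi_m(\Lambda)\le\frac1N+\frac{3n+5}M.\qquad\square$$
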